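# Limits of shift-based reconstruction for Kron-reduced network systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sato's reconstruction method improves a reduced network model by adding a multiple of the identity to its state matrix and re-optimizing its input and output matrices. We determine the worst-case accuracy of this approach for Kron reductions of stable undirected Laplacian networks with one input and one output at each retained node. If $\kappa$ is the mass ratio of the reduction, a scalar gain alone gives relative $H^2$ error at most $(\kappa-1)/(\kappa+1)$. For every integer $\kappa\ge2$ and unrestricted network size, this constant is optimal even when all diagonal entries and all input and output gains are free. On networks with at most $n$ nodes, with diagonal input and output matrices, the worst-case fraction of the squared $H^2$ norm that can be captured is exactly $4n/(n+1)^2$ without a shift, $\Theta(n^{-2/3})$ with a scalar shift, and $\Theta(n^{-1/2})$ with an arbitrary diagonal shift. Shifting before the elimination and lumping the eliminated masses keeps the same reduced graph and captures a fraction $\Omega(1/\log n)$. No method producing models of the same order has a better worst-case rate.

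**Index Terms—** $H^2$ model reduction, Kron reduction, lower bounds, network system

## I. INTRODUCTION

Diffusion in RC circuits, thermal grids, and consensus networks is described by
$$\dot x(t)=-Lx(t)+Bu(t),\qquad y(t)=B^\top x(t),\tag{1}$$
where $L\in\mathbb R^{n\times n}$ is a positive definite loopy Laplacian and $B$ selects $r$ terminal nodes. When $n$ is large, one seeks a model
$$\dot x_r(t)=A_rx_r(t)+B_ru(t),\qquad y_r(t)=C_rx_r(t)\tag{2}$$
that has one state per terminal and can still be read as a network.

Kron reduction [3] gives the model $(-K,I,I)$, where $K$ is the Schur complement of $L$ onto the terminals. It is exact in steady state, but it discards the storage capacity of the eliminated nodes. As noted in [4], it comes with no error guarantee at other frequencies. Sato [1] proposed to repair such a model by minimizing the $H^2$ error over $A_r=-K+\alpha I$ and over $B_r,C_r$ with a prescribed structure. In the experiment of [1], the relative error falls from $1.34$ to $0.60$ without the shift $\alpha$, and to $0.055$ with it. Related methods re-optimize edge weights [2], [5].

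These works study how to solve the optimization problem, and leave open how good its optimum is. The error bounds known for clustering [6], interface-preserving projection [4], and Markov chain compression [7] concern other reduced models or other error measures. We know of no earlier worst-case analysis of the reconstruction.

We give such an analysis for system (1). Define the *efficiency* of a family of reduced models as one minus the infimum of its squared relative $H^2$ errors. Our results are the following.

(i) A scalar gain reduces the relative error of the Kron model to at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the mass ratio defined in Section II. For integer $\kappa\ge2$ and unrestricted size, no choice of the diagonal of $A_r$ and of $B_r,C_r$ improves this worst-case constant.

(ii) We determine the worst-case efficiencies in Table I. In particular, the exponent for the structured reconstruction of [1] is $2/3$. The examples for the first three rows admit almost exact models on the same reduced graph.

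(iii) An algorithm using $O(\log n)$ Kron reductions attains the last row. Its rate is optimal even among unstructured models of order $r$.

(iv) If all nodes have the same leak, as in the experiment of [1], the exponent for scalar shifts becomes $1/2$. It is attained by unweighted trees.

**TABLE I.** Worst-case efficiency over networks (1) with at most $n$ nodes and any number of terminals.

| Admissible stable $A_r$ | Diagonal $B_r,C_r$ | Arbitrary $B_r,C_r$ |
|---|---|---|
| $-K$ | $4n/(n+1)^2$ | $4n/(n+1)^2$ |
| $-K+\alpha I$ (scalar shift) | $\Theta(n^{-2/3})$ | $\Theta(n^{-1/2})$ |
| $-K+\mathrm{diag}(\alpha_i)$ (diagonal shift) | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| Metzler, with the graph of $K$ | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |

Section II states the problem, and Section III proves the guarantees for gains and shifts. Section IV presents the algorithm and its optimality. Section V constructs the extremal networks, and Section VI concludes.

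**Notation:** $\mathbf 1$ is the all-ones vector and $\preceq$ is the semidefinite order. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For stable transfer functions $F,Z$ with impulse responses $f,z$, we put $\langle F,Z\rangle=\int_0^\infty\mathrm{tr}(f(t)^\top z(t))\,dt$. The associated $H^2$ norm is $\|F\|$.

## II. PROBLEM SETTING

### A. Assumption

A *network* is a system (1) in which $L$ is symmetric, has nonpositive off-diagonal entries and a connected graph, and satisfies $L\mathbf 1\ge0$ and $L\mathbf 1\ne0$. Hence $L\succ0$. The terminals are the first $r$ nodes, so $B=(I_r\ \ 0)^\top$, and the transfer function is
$$G(s)=B^\top(sI+L)^{-1}B.$$
The network has *uniform leak* $\delta$ if $L\mathbf 1=\delta\mathbf 1$. Inputs and outputs are collocated everywhere except in Section V-D.

### B. Kron matrices and masses

Partition $L$ into blocks for the terminals and the other nodes. For $\sigma\ge0$, define
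$$K_\sigma=L_{11}+\sigma I-L_{12}(L_{22}+\sigma I)^{-1}L_{21},$$
$$U_\sigma=\begin{pmatrix}I_r\\-(L_{22}+\sigma I)^{-1}L_{21}\end{pmatrix},\qquad D_\sigma=\mathrm{diag}(U_\sigma^\top\mathbf 1).$$
The standard Schur complement identities are
$$K_\sigma=G(\sigma)^{-1},\qquad (L+\sigma I)U_\sigma=BK_\sigma,\tag{3}$$
$$x^\top K_\sigma x=\min_{B^\top z=x}z^\top(L+\sigma I)z,\tag{4}$$
with the minimum attained at $z=U_\sigma x$.

We omit the subscript when $\sigma=0$ and call the graph of $K$ the *Kron graph*. The *mass ratio* is $\kappa=\|U\|_2^2$, the largest eigenvalue of Guyan's reduced mass matrix $U^\top U$ [8].

Let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_i$. We use the abbreviations
$$m_i=v_i^\top Dv_i,\qquad S=\mathrm{tr}\,K^{-1},\qquad E=\|G\|^2,\qquad F_0(s)=(sI+K)^{-1}.$$
Thus $\|F_0\|^2=S/2$.

### C. Worst-case reconstruction problem

For a nonzero stable $F$, put
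$$\eta(F)=\frac{\langle G,F\rangle^2}{\|G\|^2\|F\|^2}=1-\min_{c\in\mathbb R}\frac{\|G-cF\|^2}{\|G\|^2}.$$
Each family in Table I is closed under scaling of $C_r$. Its efficiency is therefore the supremum of $\eta(G_r)$ over its nonzero transfer functions $G_r(s)=C_r(sI-A_r)^{-1}B_r$.

**Problem 1:** For each family, find the infimum of the efficiency over networks with at most $n$ nodes.

Diagonal $B_r,C_r$ keep the zero pattern of the Kron model. We allow every stable shift. The stability margin and optional penalties of [1] cannot lower the best error, so our impossibility results also apply in their presence.

## III. THEORETICAL ANALYSIS

### A. Comparison on the positive real axis

**Lemma 1:** For all $\sigma,s\ge0$, the following hold.

(a) $K_\sigma$ has nonpositive off-diagonal entries, and its graph is the Kron graph.

(b) $I\preceq U_\sigma^\top U_\sigma\preceq D_\sigma$ and $\mathrm{tr}\,D_\sigma\le n$. In particular, $1\le\kappa\le n$.

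(c) $K_\sigma\succeq\sigma D_\sigma$. With uniform leak $\delta$, also $K\succeq\delta D$ and $\mu_1\le\delta n/r$.

(d) $K+sI\preceq K_s\preceq K_\sigma+sD_\sigma$.

**Proof:** The inverse of the M-matrix $L_{22}+\sigma I$ is nonnegative. An entry is positive exactly when its two indices lie in the same component of the graph of $L_{22}$. This gives (a) and $U_\sigma\ge0$.

Multiplying $L_{21}\mathbf 1+(L_{22}+\sigma I)\mathbf 1\ge0$ by this inverse gives $U_\sigma\mathbf 1\le\mathbf 1$. Hence $\mathrm{tr}\,D_\sigma\le n$. The Cauchy–Schwarz inequality gives $(U_\sigma x)_k^2\le\sum_i(U_\sigma)_{ki}x_i^2$, and summing over $k$ proves (b).

By (3), $K_\sigma\mathbf 1=U_\sigma^\top L\mathbf 1+\sigma D_\sigma\mathbf 1$. Thus $K_\sigma-\sigma D_\sigma$ has nonnegative row sums, and it is positive semidefinite by (a). With uniform leak, $K-\delta D$ has zero row sums, and $\mu_1\le\mathbf 1^\top K\mathbf 1/r\le\delta n/r$. This proves (c).

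For (d), apply (4). The first inequality uses $\|z\|_2\ge\|x\|_2$, and the second uses the trial vector $z=U_\sigma x$. $\square$

Call $F(s)=\sum_jR_j/(s+p_j)$ a *relaxation function* if $R_j\succeq0$ and $p_j>0$. Examples are $G$ and $(X+sY)^{-1}$ with $X,Y\succ0$. For such $F$ and any stable $Z$, the Laplace transform gives the pole-residue formula (cf. [9])
$$\langle F,Z\rangle=\sum_j\mathrm{tr}\big(R_jZ(p_j)\big).\tag{5}$$

**Lemma 2:** If $F,Z$ are relaxation functions and $Z(s)\succeq F(s)$ for all $s>0$, then $\|Z\|^2\ge\langle Z,F\rangle\ge\|F\|^2$.

**Proof:** By (5), both $\langle Z,Z-F\rangle$ and $\langle F,Z-F\rangle$ are nonnegative. $\square$

For a unit vector $v$ and $s>0$, Lemma 1(d) and the Cauchy–Schwarz inequality give
$$v^\top G(s)v\ge\frac1{v^\top Kv+s\,v^\top Dv}.\tag{6}$$
Apply Lemma 2 to (6) for each $v_i$. Since $E\ge\sum_i\|v_i^\top Gv_i\|^2$ and $\sum_im_i\le n$, we obtain
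$$2E\ge\sum_i\frac1{\mu_im_i}\ge\frac1n\Big(\sum_i\mu_i^{-1/2}\Big)^2\ge\frac{\mu_1S^2}n\ge\frac Sn.\tag{7}$$
Lemma 1(d) also gives $F_0(s)\succeq G(s)$. Hence $\langle G,F_0\rangle\ge E$, and
$$\eta(F_0)\ge2E/S.\tag{8}$$

### B. A sharp bound for a scalar gain

The constant below is the one in the Kantorovich inequality [10]. That inequality does not apply directly, because the effective mass matrix depends on frequency and need not commute with $K$.

**Theorem 1:** Every network satisfies
$$\Big\|G-\frac2{1+\kappa}F_0\Big\|\le\frac{\kappa-1}{\kappa+1}\,\|G\|.$$
In particular, $\eta(F_0)\ge4\kappa/(1+\kappa)^2\ge4n/(n+1)^2$.

**Proof:** Expanding the squared left side shows that it suffices to prove
$$(1+\kappa)\langle G,F_0\rangle\ge\kappa E+\|F_0\|^2.\tag{9}$$
Let $P$ solve $LP+PL=BB^\top$, and put $V=B^\top PB$ and $W=\frac12K^{-1}-V$. Then $\mathrm{tr}\,V=E$ and $\mathrm{tr}\,W=\|F_0\|^2-E$.

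We first bound $V$. Split $z(t)=e^{-Lt}Bx$ into its terminal part $z_1$ and its remaining part $z_2$. Their Laplace transforms satisfy
$$\hat z_2=(sI+L_{22})^{-1}L_{22}\,(-L_{22}^{-1}L_{21})\hat z_1 .$$
The factor $(sI+L_{22})^{-1}L_{22}$ is a contraction on the imaginary axis. On that axis, therefore,
$$\|\hat z_1\|_2^2\le\|\hat z\|_2^2\le\|U\hat z_1\|_2^2\le\kappa\|\hat z_1\|_2^2 .$$
Since $\int\|z_1\|_2^2\,dt=x^\top Vx$ and $\int\|z\|_2^2\,dt=\frac12x^\top K^{-1}x$, Parseval's theorem gives $V\preceq\frac12K^{-1}\preceq\kappa V$. With $T=K^{1/2}VK^{1/2}$, it follows that
$$(\kappa V-\tfrac12K^{-1})KW=K^{-1/2}(\kappa T-\tfrac12I)(\tfrac12I-T)K^{-1/2}\succeq0.\tag{10}$$

Next, consider the inner product $[X,Y]=\mathrm{tr}\big(X^\top(LY+YK)\big)$ on $\mathbb R^{n\times r}$. The matrix $X_*=\int_0^\infty e^{-Lt}Be^{-Kt}dt$ satisfies $LX_*+X_*K=B$ and $\mathrm{tr}(B^\top X_*)=\langle G,F_0\rangle$. From $[X-X_*,X-X_*]\ge0$ we get
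$$\langle G,F_0\rangle\ge2\,\mathrm{tr}(B^\top X)-[X,X].\tag{11}$$
We choose $X=PB+UY$ with the symmetric matrix $Y=W/(1+\kappa)$, and estimate the three parts of $[X,X]$.

Let $\Pi=I-BB^\top$. By (4), $BKB^\top\preceq L$, and hence
$$\begin{aligned}
[PB,PB]&=\mathrm{tr}(B^\top PLPB)+\mathrm{tr}(\Pi PBKB^\top P\Pi)+\mathrm{tr}(VKV)\\
&\le\mathrm{tr}(PLP)+\mathrm{tr}(VKV)=\tfrac12E+\mathrm{tr}(VKV).
\end{aligned}$$
Multiplying the Lyapunov equation by $U^\top$ and $U$, and using (3), shows that $U^\top PBK$ has symmetric part $\frac12I$. Thus
$$[UY,PB]=\mathrm{tr}(YKV)+\tfrac12\mathrm{tr}\,Y.$$
Finally, $U^\top LU=K$ and $U^\top U\preceq\kappa I$ give
$$[UY,UY]\le(1+\kappa)\,\mathrm{tr}(YKY).$$

Substituting these estimates and $\mathrm{tr}(B^\top X)=E+\mathrm{tr}\,Y$ into (11) yields
$$\langle G,F_0\rangle\ge E+\mathrm{tr}(VKW)+\frac{\mathrm{tr}(WKW)}{1+\kappa}.$$
Therefore, by (10),
$$(1+\kappa)\big(\langle G,F_0\rangle-E\big)\ge\mathrm{tr}\big((\kappa V+\tfrac12K^{-1})KW\big)\ge\mathrm{tr}\,W .$$
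This is (9). $\square$

The proof of (9) uses only that $L$ is symmetric and positive definite.

### C. Guarantees for shifts

By (8), the unshifted model is good when $E/S$ is large. We now construct shifted models that are good when $E/S$ is small.

**Lemma 3:** Let $\tau>0$, and let $\tilde K$ be symmetric with $\tilde K\succeq K$, $\tilde K\succeq\tau D$, and smallest eigenvalue $\nu_1$. Then $F(s)=(sI+\tilde K-(\nu_1-\tau)I)^{-1}$ satisfies
$$E\,\eta(F)\ge\frac{\tau}{2\nu_1^2(1+\tau S)}.$$

**Proof:** Let $(\nu_j,u_j)$ be orthonormal eigenpairs of $\tilde K$. Put $p_j=\nu_j-\nu_1+\tau\ge\tau$ and $\xi=\sum_j(\nu_jp_j)^{-1}$.

Since $u_j^\top(K+p_jD)u_j\le2\nu_jp_j/\tau$, (5) and (6) give $\langle G,F\rangle\ge\tau\xi/2$. Since $\nu_j\le p_j+\nu_1$,
$$2\|F\|^2=\sum_j\frac1{p_j}\le\sum_j\frac1{\nu_j}+\nu_1\xi\le S+\nu_1\xi .$$
Hence $E\,\eta(F)\ge\tau^2\xi^2/(2S+2\nu_1\xi)$. The right side increases with $\xi$, and $\xi\ge1/(\nu_1\tau)$. $\square$

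**Theorem 2:** Every network satisfies the following. In (a), (c), and (d), one can take $B_r=I$ and $C_r=cI$ with $c>0$.

(a) One of the scalar shifts $\alpha=0$ and $\alpha=(1-1/n)\mu_1$ has efficiency at least $\max\{n^{-2/3},(nr)^{-1/2}\}$.

(b) Scalar shifts with arbitrary $B_r,C_r$ have efficiency at least $n^{-1/2}$.

(c) Diagonal shifts have efficiency at least $1/(5\sqrt n)$.

(d) If the leak is uniform, scalar shifts have efficiency at least $1/(2\sqrt n)$.

**Proof:** (a) For the second shift, put $F=(sI+K-\alpha I)^{-1}$ and $p_i=\mu_i-\alpha$. Then $\mu_i\le np_i$ and $m_i\le n$, so (5) and (6) give
$$\langle G,F\rangle\ge\sum_i\frac1{2np_i}=\frac{\|F\|^2}n .$$
Since $p_1=\mu_1/n$, we obtain $E\,\eta(F)\ge\|F\|^2/n^2\ge1/(2n\mu_1)$. Now (7) and (8) yield
$$\eta(F_0)\,\eta(F)\ge\frac1{n\mu_1S}\ge\frac1{nr},\qquad \eta(F_0)^2\,\eta(F)\ge\frac{2E}{n\mu_1S^2}\ge\frac1{n^2}.$$

(b) Since $\sum_im_i\le n$, some $i$ has $1/(\mu_im_i)\ge S/n$. Put $\tau=\mu_i/m_i$, $\alpha=\mu_1-\tau$, and $B_r=C_r^\top=v_1v_i^\top$. Then $F=v_iv_i^\top/(s+\tau)$, and (6) gives $E\,\eta(F)\ge1/(2\mu_im_i)\ge S/(2n)$. By (8), $\eta(F_0)\eta(F)\ge1/n$.

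(c), (d) Let $J=\{i:m_i\ge\sqrt n\}$. If $\sum_{i\in J}1/\mu_i\le S/2$, then (7) and (8) give $\eta(F_0)\ge1/(2\sqrt n)$. Assume from now on that $\sum_{i\in J}1/\mu_i>S/2$.

For (c), some $i\in J$ then has $\mu_im_iS<2n$. Take $\tau=\mu_i/m_i$ and $\tilde K=K+\tau D$ in Lemma 3. We have $\nu_1\le2\mu_i$ and $\tau S<2n/m_i^2\le2$, so
$$E\,\eta(F)\ge\frac1{24\mu_im_i}\ge\frac S{48n}.$$
Hence $\eta(F_0)\eta(F)\ge1/(24n)$.

For (d), Lemma 1(c) gives $\mu_i\ge\delta m_i$. Since $|J|\le\sqrt n$, we have $\delta S<2\sum_{i\in J}1/m_i\le2$. Lemma 3 with $\tilde K=K$ and $\tau=\delta$ gives
$$E\,\eta(F)\ge\frac\delta{6\mu_1^2}\ge\frac r{6n\mu_1}\ge\frac S{6n}.$$
Hence $\eta(F_0)\eta(F)\ge1/(3n)$. $\square$

## IV. PROPOSED ALGORITHM AND ITS PROPERTIES

### A. Proposed algorithm

We apply the shift before eliminating nodes, and assign the eliminated masses to the terminals:
$$(A_r,B_r,C_r)=(-D_\sigma^{-1}K_\sigma,\ D_\sigma^{-1},\ I),\qquad \hat G_\sigma(s)=(K_\sigma+sD_\sigma)^{-1}.\tag{12}$$
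By Lemma 1, $A_r$ is stable and Metzler and has the Kron graph. The matrices $B_r,C_r$ are positive diagonal.

Both operations are known. Elimination at a shifted frequency is dynamic condensation [11], and redistribution of capacitances is used in RC circuit reduction [12]. For $\sigma=0$, (12) corresponds to the induced chain studied in [7]. Our contribution is the selection of $\sigma$ and its guarantee.

**Algorithm 1** Shifted and lumped Kron reconstruction.

1. Compute $\mu_1$. Set $N=\lceil\log_2(16n^2r)\rceil$ and $\sigma_k=2^k\mu_1/(4n)$.
2. For each $\sigma\in\{0,\sigma_0,\dots,\sigma_{N-1}\}$, compute $K_\sigma$, $D_\sigma$, and $\|\hat G_\sigma\|$.
3. Return the model (12) with the largest $\|\hat G_\sigma\|$.

Each candidate requires one Kron reduction and one Lyapunov equation of order $r$.

### B. Guarantee and optimality

**Theorem 3:** On every network, the output of Algorithm 1 satisfies
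$$\|G-\hat G_\sigma\|^2\le E-\|\hat G_\sigma\|^2\le\Big(1-\frac1{2N}\Big)E.$$

**Proof:** Lemmas 1(d) and 2 give $\langle G,\hat G_\sigma\rangle\ge\|\hat G_\sigma\|^2$, which is the first inequality.

For $\sigma>0$, Lemma 1(c) gives $\hat G_\sigma(s)\succeq\frac\sigma{s+\sigma}G(\sigma)$. By Lemma 2,
$$\|\hat G_\sigma\|^2\ge\tfrac\sigma2\|G(\sigma)\|_F^2.\tag{13}$$
Write $G=\sum_jR_j/(s+\lambda_j)$. We have $\mathrm{tr}(R_iR_j)\ge0$ and $(s+\lambda_i)(s+\lambda_j)\le\big(s+\frac{\lambda_i+\lambda_j}2\big)^2$. Hence
$$\int_0^\infty\|G(s)\|_F^2\,ds\ge\sum_{i,j}\frac{2\,\mathrm{tr}(R_iR_j)}{\lambda_i+\lambda_j}=2E.$$
The integrand is nonincreasing and is at most $\min\{S/\mu_1,\ r/s^2\}$. Since $\sigma_N\ge4nr\mu_1$, each of the intervals $[0,\sigma_0]$ and $[\sigma_N,\infty)$ contributes at most $S/(4n)$. By (7), this is at most $E/2$. Therefore (13) gives
$$E\le\sum_{k=0}^{N-1}\sigma_k\|G(\sigma_k)\|_F^2\le2\sum_{k=0}^{N-1}\|\hat G_{\sigma_k}\|^2.\qquad\square$$

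The logarithm cannot be removed, even by giving up all structure. The proof uses Glover's weighted Hankel operator [13], [14].

**Theorem 4:** Let $\ell\ge3$. Consider the unweighted cycle on $n=r\ell$ nodes with uniform leak $\ell^{-2}$, in which every $\ell$-th node is a terminal. The family of all stable models of order $k$ has efficiency at most $1020\,k/(r\ln\ell)$.

**Proof:** The impulse response $g(t)$ is symmetric and nonnegative. Each row sum equals $e^{-t/\ell^2}$ times the return probability of the continuous-time random walk on a cycle of length $\ell$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we obtain
$$\|g(t)\|_2\le\frac{e^{-t/\ell^2}}\ell\sum_{j=0}^{\ell-1}e^{-4t\sin^2(\pi j/\ell)}\le\frac{e^{-t/\ell^2}}\ell+\frac{\sqrt\pi}{4\sqrt t}\le\frac1{\sqrt t}.$$
The return probability on the full cycle is at least that on $\mathbb Z$. Thus, for $1\le t\le\ell^2$,
$$g_{ii}(t)\ge\frac1{2\pi e}\int_{-\pi}^\pi e^{-tx^2}dx\ge\frac1{10\sqrt t}.$$
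It follows that $E\ge r\ln\ell/50$.

Let $\Gamma_g$ be the integral operator on $L^2((0,\infty);\mathbb R^r)$ with kernel $(t\tau)^{-1/4}g(t+\tau)$. Its squared Hilbert–Schmidt norm is $\pi\|G\|^2$, because $\int_0^u(t(u-t))^{-1/2}dt=\pi$. Schur's test with the function $t^{-1/2}$ bounds its operator norm by
$$\int_0^\infty x^{-3/4}(1+x)^{-1/2}dx\le8.$$
The map $g\mapsto\Gamma_g$ is linear, and a model of order $k$ gives an operator of rank at most $k$. By the Eckart–Young theorem, $\|G-G_r\|^2\ge E-64k/\pi$. $\square$

Theorems 3 and 4 establish the last row of Table I.

## V. EXTREMAL NETWORKS

### A. Two lemmas

**Lemma 4:** Let $K$ satisfy the assumptions on $L$ in Section II-A, and let $d_1,\dots,d_r$ be positive integers. Attach $d_i-1$ nonterminal leaves to node $i$ by edges of weight $w$. The resulting network has Kron matrix $K$ and satisfies $U^\top U=D=\mathrm{diag}(d_i)$. As $w\to\infty$,
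$$\|G-(K+sD)^{-1}\|\to0,$$
and the relative error of Algorithm 1 tends to zero.

**Proof:** The matrix $U$ copies the value at each terminal to its leaves, and
$$G(s)^{-1}=K+sI+\frac{ws}{s+w}(D-I).$$
This gives pointwise convergence on the imaginary axis. We also have $\|G(i\omega)\|_2^2\le1/(\omega^2+\lambda_{\min}(L)^2)$, and $\lambda_{\min}(L)$ is nondecreasing in $w$. Dominated convergence applies. Finally, $(K+sD)^{-1}=\hat G_0$ is a candidate in Algorithm 1, so Theorem 3 bounds the squared error by $E-\|\hat G_0\|^2\to0$. $\square$

The families in the first three rows of Table I depend only on $K$. For a fixed family, the square root of the efficiency is a 1-Lipschitz function of $G/\|G\|$. We may therefore bound efficiencies with $(K+sD)^{-1}$ in place of $G$ and then take $w$ large.

The next lemma expresses that, on a complete graph, a stable diagonal shift cannot slow down many modes at once.

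**Lemma 5:** Let $Z(s)=Q^\top(sI+\Lambda)^{-1}Q$, where $\Lambda$ is symmetric and $\Lambda\succeq\lambda I$ with $\lambda>0$. Suppose that $A_r$ is stable and all its off-diagonal entries equal $\gamma\ge\lambda/r$. Then, for all $B_r,C_r$,
$$\langle Z,G_r\rangle^2\le\|Q\|_2^4\,\|G_r\|^2\Big(\frac1{2\lambda}+\frac{2\gamma r^2}{(\lambda+\gamma r)^2}\Big).$$

**Proof:** Let $p_1\le\dots\le p_r$ be the eigenvalues of $-A_r$. Restrict to the controllable subspace and normalize the Gramian. This gives a realization $(\bar A,\bar B,\bar C)$ of $G_r$ with
$$\bar A+\bar A^\top+\bar B\bar B^\top=0,\qquad\|G_r\|=\|\bar C\|_F.$$
Write $Z=\sum_kq_kq_k^\top/(s+\lambda_k)$, where $\lambda_k\ge\lambda$ and $\sum_kq_kq_k^\top=Q^\top Q$. Put $R=(\lambda I-\bar A)^{-1}$.

Since $\bar A+\bar A^\top\preceq0$, differentiation shows that $\|(tI-\bar A)^{-1}x\|_2$ is nonincreasing in $t>0$. Thus (5) and the Cauchy–Schwarz inequality give
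$$|\langle Z,G_r\rangle|\le\sum_k\|\bar C^\top q_k\|_2\,\|R\bar Bq_k\|_2\le\|Q\|_2^2\,\|\bar C\|_F\,\|R\bar B\|_F .$$
Now use $\bar B\bar B^\top=R^{-1}+R^{-\top}-2\lambda I$ and the fact that $\|R\|_F^2$ is at least the sum of the squared eigenvalues of $R$. We obtain
$$\|R\bar B\|_F^2=2\,\mathrm{tr}\,R-2\lambda\|R\|_F^2\le\sum_{j=1}^r\frac{2p_j}{(\lambda+p_j)^2}.\tag{14}$$

Write $-A_r=\mathrm{diag}(x_i)-\gamma\mathbf 1\mathbf 1^\top$ with $x_1\le\dots\le x_r$. This matrix is positive definite, so $x_i>0$, and testing it on the vector $(1/x_i)_i$ gives $\sum_i1/x_i<1/\gamma$. Interlacing gives $p_{j+1}\ge x_j$.

Let $\psi(y)=2y/(1+\lambda y)^2$ for $0\le y\le1/\lambda$, and $\psi(y)=1/(2\lambda)$ for larger $y$. This function is concave and nondecreasing, and the $j$-th term of (14) is at most $\psi(1/p_j)$. By Jensen's inequality, the sum in (14) is at most
$$\frac1{2\lambda}+\sum_i\psi(1/x_i)\le\frac1{2\lambda}+r\,\psi\Big(\frac1{\gamma r}\Big).\qquad\square$$

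### B. Sharpness of Theorems 1 and 2

**Theorem 5:** The following networks exist. In each case, the relative error of Algorithm 1 can simultaneously be made arbitrarily small.

(a) For every $n$, there are networks with $n$ nodes on which $A_r=-K$ with arbitrary $B_r,C_r$ has efficiency arbitrarily close to $4n/(n+1)^2$.

(b) Let $n\ge16$ and $1\le k\le n^{1/3}$, and prescribe any connected graph on $k+1$ vertices. There is a network with at most $n$ nodes and this Kron graph on which scalar shifts with diagonal $B_r,C_r$ have efficiency at most $28/\sqrt{nk}$.

(c) There are networks with at most $n$ nodes on which diagonal shifts with arbitrary $B_r,C_r$ have efficiency $O(n^{-1/2})$.

(d) For every integer $m\ge2$ and every $\varepsilon>0$, there is a network with $\kappa=m$ on which every diagonal shift with arbitrary $B_r,C_r$ has relative error at least $(m-1)/(m+1)-\varepsilon$.

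**Proof:** All four constructions use Lemma 4.

(a) Take $r=1$, $K=1$, and $d_1=n$. The squared cosine between $1/(1+ns)$ and $1/(1+s)$ is $4n/(n+1)^2$.

(b) We use one heavy terminal that contributes little to $E$ but limits the stable shifts. Let $L'$ be the Laplacian of the prescribed graph, scaled so that $\|L'\|_2=1$. For small $\epsilon>0$, set
$$K=\mathrm{diag}(1,2,\dots,2)+\epsilon L',\qquad d_1=\lfloor n/2\rfloor,\qquad d_2=\dots=d_{k+1}=m=\lfloor\sqrt{nk}/2\rfloor .$$
Then $d_1+km\le n$, $d_1\ge n/3$, and $m\ge\max\{2,\sqrt{nk}/3\}$.

As $\epsilon\to0$, $(K+sD)^{-1}$ converges in $H^2$ to $Z=\mathrm{diag}(z_i)$, where $z_1=1/(1+d_1s)$ and $z_i=1/(2+ms)$ for $i\ge2$. Note that $\|Z\|^2\ge k/(4m)$.

For a stable shift $\alpha$, put $p_j=\mu_j-\alpha$ and $f_i=\sum_jv_j(i)^2/(s+p_j)$. The $i$-th diagonal entry of $G_r$ is a multiple of $f_i$. Hence
$$\frac{\langle Z,G_r\rangle^2}{\|G_r\|^2}\le\frac1{2d_1}+\sum_{i\ge2}\frac{\langle z_i,f_i\rangle^2}{\|f_i\|^2}.$$
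Let $q=2-\alpha$. Since $\mu_1\in[1,1+\epsilon]$ and $\mu_j\in[2,2+\epsilon]$ for $j\ge2$, we have
$$q>1-\epsilon,\qquad 2+mp_1\ge2q,\qquad p_j\ge q\ \ (j\ge2),\qquad p_j\le q+\epsilon\ \ (j\ge1).$$
For $i\ge2$, these bounds give
$$0\le\langle z_i,f_i\rangle\le\frac1q\Big(\frac{v_1(i)^2}2+\frac1m\Big),\qquad\|f_i\|^2\ge\frac1{2(q+\epsilon)}.$$
Thus, uniformly in $\alpha$,
$$\frac{\langle z_i,f_i\rangle^2}{\|f_i\|^2}\le\frac2{(1-\epsilon)^2}\Big(\frac{v_1(i)^2}2+\frac1m\Big)^2 .$$
As $\epsilon\to0$, we have $v_1(i)\to0$ for $i\ge2$. The upper limit of the efficiency is therefore at most
$$\frac{4m}k\Big(\frac1{2d_1}+\frac{2k}{m^2}\Big)=\frac{2m}{kd_1}+\frac8m\le\frac{27}{\sqrt{nk}}.$$
Choose $\epsilon$ small and then $w$ large.

(c), (d) Let $m,r\ge2$ and $0<\epsilon\le1$. Put $\Pi=\mathbf 1\mathbf 1^\top/r$ and $\lambda=(1+\epsilon)/m\le1$. Take $K=(1+\epsilon)I-\Pi$ and $D=mI$. The network has $rm$ nodes and $\kappa=m$, and
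$$(K+sD)^{-1}=Z'+Z'',\qquad Z'=\frac{I-\Pi}{m(s+\lambda)},\qquad Z''=\frac\Pi{\epsilon+ms}.$$
The two parts are orthogonal, with $\|Z'\|^2=(r-1)/(2m^2\lambda)$ and $\|Z''\|^2=1/(2m\epsilon)$.

Apply Lemma 5 to $Z'$ with $\gamma=1/r$ and $\|Q\|_2^2=1/m$, and apply the Cauchy–Schwarz inequality to $Z''$. The square root of the efficiency is at most
$$\Big(\frac1{r-1}+\frac r{r-1}\cdot\frac{4\lambda}{(1+\lambda)^2}\Big)^{1/2}+\Big(\frac{1+\epsilon}{\epsilon(r-1)}\Big)^{1/2}.$$
For (c), take $\epsilon=1$ and $r=m=\lfloor\sqrt n\rfloor$. For (d), fix $m$, take $\epsilon=r^{-1/2}$, and let $r\to\infty$. The bound on the efficiency then tends to $4m/(m+1)^2$. $\square$

Theorems 1, 2, and 5, with $k=\lfloor n^{1/3}\rfloor$ in part (b), establish the first three rows of Table I. They also show that, for exactly $r$ terminals with $2\le r\le n^{1/3}$, structured scalar shifts have worst-case efficiency $\Theta((nr)^{-1/2})$.

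### C. Unweighted trees with uniform leak

The obstruction does not require large edge weights. For $q\ge3$, join a hub to each of $q$ terminals by a path of $q$ edges, and attach $q$ leaves to each terminal. Give all edges weight $1$ and all nodes the leak $\delta=q^{-2}$. This tree has $n=2q^2+1$ nodes.

**Theorem 6:** On this tree, diagonal shifts with arbitrary $B_r,C_r$ have efficiency $O(n^{-1/2})$. Hence the rate in Theorem 2(d) is optimal.

**Proof:** In (4), take the vector that equals $1$ at terminal $i$ and its leaves, decreases linearly to $0$ at the hub, and vanishes elsewhere. This gives $K_{ii}\le3/q$. By symmetry, $D_{ii}\le n/q\le3q$. Applying Lemma 2 to (6) for the coordinate vectors gives $E\ge q/18$.

By symmetry, all off-diagonal entries of $-K$ equal some $\gamma$. Define $\theta>0$ by $2\cosh\theta=2+\delta$, so that $q\theta\le1$. Eliminating the inner nodes of a path couples its terminal to the hub with weight
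$$\frac{\sinh\theta}{\sinh(q\theta)}\ge\frac1{q\sinh1}.$$
After these eliminations, the diagonal entry of the hub is at most $2$. To see this, use the trial vector that equals $1$ at the hub, is linear on each path, and vanishes at the terminals and leaves. Eliminating the hub then gives
$$\gamma\ge\frac1{2q^2\sinh^21}\ge\frac1{3q^2}.$$

Let $\Pi$ be the spectral projector of $L$ for the eigenvalues below $q/2$. The columns of $(L-(q+1+\delta)I)B$ are orthogonal and have squared norm $q+1$. Hence
$$\|\Pi B\|_2^2\le\frac{q+1}{(q/2+1)^2}\le\frac4q .$$
Write $G=G'+G''$ with $G'=B^\top\Pi(sI+L)^{-1}\Pi B$. Then $\|G''\|^2\le q\int_0^\infty e^{-qt}dt=1$. Lemma 5 with $\lambda=\delta$ gives
$$\langle G',G_r\rangle^2\le\frac{16}{q^2}\Big(\frac{q^2}2+6q^2\Big)\|G_r\|^2=104\,\|G_r\|^2 .$$
The efficiency is therefore at most $18(1+\sqrt{104})^2/q$. $\square$

### D. Effect of collocation

Without collocation, structured scalar shifts have no guarantee that depends only on $n$.

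**Proposition 1:** Consider the unweighted path $1,2,3,4$ with self-loops of weight $\gamma$ at nodes $2$ and $4$. Place the input at node $2$ and the output at node $4$, and retain nodes $1,2,4$. If $B_r,C_r$ keep their zero patterns, the efficiency of scalar shifts tends to zero as $\gamma\to\infty$.

**Proof:** The transfer function is $G(s)=(s+1)/\det(sI+L)$. Two eigenvalues of $L$ tend to $1$ and $2$, and the other two lie in $[\gamma,\gamma+4]$. By dominated convergence, $\gamma^2G\to1/(s+2)$ in $H^2$.

The Kron matrix has $\mu_1\le1$ and $\mu_2\ge\gamma$. With $p_j=\mu_j-\alpha>0$, every admissible model is a multiple of
$$F=\Big(1+\frac{1-\mu_1}{s+p_1}\Big)F_1,\qquad F_1=\frac1{(s+p_2)(s+p_3)},$$
where $p_2,p_3\ge\gamma-1$. Both summands of $F$ have nonnegative impulse responses, so
$$\|F\|^2\ge\|F_1\|^2=\frac1{2p_2p_3(p_2+p_3)}.$$
Also $\langle1/(s+2),F\rangle=F(2)\le3/(2p_2p_3)$. The squared cosine between $1/(s+2)$ and $F$ is therefore at most $36/(\gamma-1)$, uniformly in $\alpha$. $\square$

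## VI. CONCLUSION

For undirected Laplacian networks with collocated terminals, we determined the worst-case value of reconstructing a Kron-reduced model. At a fixed integer mass ratio, the worst relative error is exactly $(\kappa-1)/(\kappa+1)$, with or without shifts. At a fixed size and with diagonal gains, the scalar shift of [1] raises the worst-case efficiency from order $n^{-1}$ to order $n^{-2/3}$, and freeing the whole diagonal raises it to order $n^{-1/2}$. These limits concern global optima, so a better optimization algorithm cannot overcome them.

Shifting before the elimination and lumping the masses attains the optimal order $1/\log n$ on the same reduced graph. This guarantee does not imply a small error, and Theorem 4 shows that no model with one state per terminal can ensure one. Directed networks and initial models obtained by clustering are not covered by our guarantees.
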